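\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ecc}{ecc}
\newcommand\tup[2]{\langle \textsc{#1}, #2 \rangle}

\title{A Short Proof for the Fast Distributed\\
Computation of Distances in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short analysis of the algorithm of Almeida, Baquero and
Cunha for eccentricities, diameter $D$ and radius $R$. The setting is theirs:
a connected, undirected, unweighted network of at least two nodes, with
synchronous rounds, unique ids, no failures and variable start times. The
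original analysis justifies each of three local convergence criteria by its
own timing argument. We derive all three from one observation: a node that has
received no new id for $k$ rounds has the ids and the diameter and radius
bounds that every node it has heard of had $k$ rounds after waking up. The
round bounds are recovered in full. Counting from the first activation, node
$i$ detects its eccentricity by round $D+\ecc(i)+2$, the diameter by round
$2D+\ecc(i)+1$, and the radius by round $D+\ecc(i)+2R$.
\end{abstract}

\section{Introduction}

This paper gives a short, self-contained proof of the main result of Almeida,
Baquero and Cunha~\cite{ABC}. Their algorithm lets every node $i$ of a
synchronous network find its eccentricity $\ecc(i)$, the diameter $D$ and the
radius $R$, even if nodes start at different times. The classic
solution~\cite{Lynch} builds breadth first search (BFS) trees and then
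aggregates over them. Theirs saves rounds by flooding estimates $d_i$ and $r_i$
of $D$ and $R$ before these are final, while computing an estimate $e_i$ of
$\ecc(i)$.

The difficulty is for a node to tell when its estimates are right. For this it
keeps a counter $c_i$ of the rounds elapsed since it last learned a new id. The
result of~\cite{ABC} is that, in the failure-free model of
Section~\ref{sec:model} and with rounds counted from the first activation:
\begin{itemize}
\item $c_i\ge2$ implies $e_i=\ecc(i)$, and this test succeeds by round
  $D+\ecc(i)+2$;
\item $c_i\ge2$ and $c_i>d_i$ imply $d_i=D$, and this test succeeds by round
  $2D+\ecc(i)+1$; and
\item $c_i\ge2r_i$ implies $r_i=R$, and this test succeeds by round
  $D+\ecc(i)+2R$.
\end{itemize}

The original proof traces messages to node $i$ separately for each test. We
do this once. Call the number of rounds since a node $v$ woke up its
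\emph{age}. The id of $v$ leaves $v$ at age $0$, and what $v$ knows at age $k$
travels at most $k$ rounds behind it. So when $c_i\ge k$, node $i$ knows what
each node it has heard of knew at age $k$. The three tests then come down to
three facts in which $i$ plays no part. At age $2$, every node knows its
neighbors. At age $k\le D$, some node knows a distance of $k$. At age $2R+2$, a
center knows the radius.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:algorithm} recalls
the algorithm and proves the criteria and the bounds.
Section~\ref{sec:related} compares the proof with earlier work, and
Section~\ref{sec:conclusions} concludes.

\section{Network Model and Notation}
\label{sec:model}

The model is that of~\cite{ABC}. The network is a finite, simple, connected,
undirected, unweighted graph $G=(V,E)$ with $|V|\ge2$. Nodes have unique ids
and know neither $G$ nor $|V|$. In each round, every node sends a message
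determined by its state, receives what its neighbors sent in that round, and
updates its state. Nothing fails, and a message may carry $O(|V|\log|V|)$ bits.

A node is \emph{quiescent}, and does nothing, until it receives a message from
a neighbor or a wake-up signal from the environment. From then on it is
\emph{active}. Signals carry no data and may arrive anywhere at any time. Round
$0$ is the first round in which some node becomes active. We write $x_i(t)$ for
the value of a variable $x_i$ at the end of round $t$.

Distances in $G$ are written $\dist(u,v)$. We let $\ecc(i)=\max_v\dist(v,i)$,
$D=\max_i\ecc(i)$ and $R=\min_i\ecc(i)$, so that $1\le R\le D$. A \emph{center}
is a node of eccentricity $R$.

\section{Algorithm}
\label{sec:algorithm}

Figure~\ref{fig:alg} restates the algorithm of~\cite{ABC}. Note that waking up
adds $i$ to $I_i$. Thus the counter $c_i$ of an active node is always the
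number of rounds since $I_i$ last grew.

\begin{figure}[ht]
\hrule\medskip
\textbf{Initially:} $I_i=O_i=\emptyset$, \ $c_i=e_i=d_i=0$, \ $r_i=\infty$.

\smallskip
\textbf{In each round,} node $i$ sends $O_i$, if non-empty, to all neighbors.
If it is active or is woken in this round, it then performs these steps in
order, with $M$ the set of tuples just received.
\begin{enumerate}
\itemsep0pt
\item Let $N=\{\tup{bfs}{v,h+1} : \tup{bfs}{v,h}\in M,\ v\notin I_i\}$.
  If $i$ was woken in this round, add $\tup{bfs}{i,0}$ to $N$.
\item Add the ids in $N$ to $I_i$. Set $c_i:=0$ if $N\ne\emptyset$, and
  $c_i:=c_i+1$ otherwise.
\item Set $e_i:=\max(\{e_i\}\cup\{h:\tup{bfs}{v,h}\in N\})$.
\item Set $d_i:=\max(\{d_i,e_i\}\cup\{x:\tup{diam}{x}\in M\})$.
\item Set $r_i:=\min(\{r_i\}\cup\{x:\tup{rad}{x}\in M\})$.
  If $c_i=2$, set $r_i:=\min(r_i,e_i)$.
\item Set $O_i:=N$. Add $\tup{diam}{d_i}$ if $d_i$ changed in this round, and
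  $\tup{rad}{r_i}$ if $r_i$ did.
\end{enumerate}
\hrule
\caption{The algorithm of Almeida, Baquero and Cunha at node $i$.}
\label{fig:alg}
\end{figure}

\subsection{Example Run}

The following run, also used in~\cite{ABC}, illustrates ages; the proofs do not
depend on it. Take the path $0,1,\dots,10$, with $R=5$, and signal only node
$0$. Node $v$ wakes in round $v$. The center, node $5$, gets its last id in
round $15$ and sets $r_5=5$ in round $17$, at age $12=2R+2$. Node $10$ gets all
ids in round $10$. The value $5$ reaches it in round $22$, exactly when its
counter reads $12$, the age at which the center found that value.

\subsection{Local Convergence Criteria}

\begin{definition}
Let $w_v$ be the round in which $v$ becomes active; $v$ has \emph{age} $k$ at
the end of round $w_v+k$. The \emph{knowledge} of $v$ is
$K_v(t)=(I_v(t),d_v(t),r_v(t))$. We write $(I,d,r)\preceq(I',d',r')$ when
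$I\subseteq I'$, $d\le d'$ and $r\ge r'$.
\end{definition}

A node that wakes up sends its id in the next round, waking any quiescent
neighbor. Hence all nodes wake up, and
\begin{equation}\label{eq:wake}
w_u\le w_v+\dist(u,v)\qquad\text{for all $u,v$.}
\end{equation}
The first lemma says only that flooding advances one link per round.

\begin{lemma}[flooding]\label{lem:flood}
For all nodes $v$ and $i$:
\begin{enumerate}
\itemsep0pt
\item[(a)] $K_v(s)\preceq K_i(t)$ whenever $s+\dist(v,i)\le t$;
\item[(b)] $v$ enters $I_i$ in round $w_v+\dist(v,i)$, with hop count
  $\dist(v,i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Knowledge never decreases, and each change to it is sent in the next round
to all neighbors, which absorb it. So $K_v(s)\preceq K_u(s+1)$ for adjacent $v$
and $u$. Iterate along a shortest path.

(b) The id $v$ starts at $v$ in round $w_v$ with count $0$. Each relay takes one
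round, crosses one link and adds one to the count. So if $v$ enters $I_i$ in
round $w_v+h$, its count is $h$, and $h\ge\dist(v,i)$. By (a), it does enter,
with $h\le\dist(v,i)$.
\end{proof}

By (b), $e_i$ is the largest distance from $i$ to a node of $I_i$ (or $0$, if
$I_i$ is empty). In particular $d_i\le D$ at all times, since every diameter
estimate is a value of some $e_v$. Also, (b) and~\eqref{eq:wake} give
\begin{equation}\label{eq:echo}
u\in I_v(w_v+k)\qquad\text{whenever } k\ge 2\dist(u,v).
\end{equation}
The next lemma is the key to all three criteria.

\begin{lemma}[age]\label{lem:age}
If $v\in I_i(t)$ and $0\le k\le c_i(t)$, then $K_v(w_v+k)\preceq K_i(t)$.
\end{lemma}
\begin{proof}
The set $I_i$ has not grown in the last $k$ rounds, so
$w_v+\dist(v,i)\le t-k$ by Lemma~\ref{lem:flood}(b). Apply
Lemma~\ref{lem:flood}(a) with $s=w_v+k$.
\end{proof}

\begin{theorem}[eccentricity convergence]\label{thm:ecc}
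If $c_i(t)\ge2$, then $I_i=V$ and $e_i=\ecc(i)$ from the end of round $t-2$
onwards.
\end{theorem}
\begin{proof}
By~\eqref{eq:echo}, every node has the ids of its neighbors at age $2$. By
Lemma~\ref{lem:age}, $I_i(t)$ therefore contains the neighbors of each of its
members. It contains $i$ and $G$ is connected, so $V=I_i(t)=I_i(t-2)$. Hence
$e_i(t-2)=\ecc(i)$, and neither variable can change again.
\end{proof}

\begin{theorem}[diameter convergence]\label{thm:diam}
If $c_i(t)\ge2$ and $c_i(t)>d_i(t)$, then $d_i(t)=D$.
\end{theorem}
\begin{proof}
Let $k=\min(c_i(t),D)$. On a shortest path of length $D$ take nodes $u,v$ at
distance $k$, named so that $w_u\le w_v$. By Lemma~\ref{lem:flood}(b), $v$ has
the id $u$ at age $k$, so $d_v(w_v+k)\ge k$. Since $v\in I_i(t)$ by
Theorem~\ref{thm:ecc}, Lemma~\ref{lem:age} gives
$\min(c_i(t),D)\le d_i(t)\le D$. As $d_i(t)<c_i(t)$, the minimum is $D$.
\end{proof}

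Every finite radius estimate originates as a value of some $e_v$ taken when
$c_v=2$. By Theorem~\ref{thm:ecc} that value is $\ecc(v)$, so $r_i\ge R$ at all
times. A center $z$ takes the value $R$ two rounds after $I_z$ becomes $V$, so
\begin{equation}\label{eq:center}
I_z(s)=V \quad\text{implies}\quad r_z(s+2)=R.
\end{equation}

\begin{theorem}[radius convergence]\label{thm:rad}
If $c_i(t)\ge2r_i(t)$, then $r_i(t)=R$.
\end{theorem}
\begin{proof}
Otherwise $r_i(t)\ge R+1$, so $c_i(t)\ge2R+2$. A center $z$ has all ids at age
$2R$ by~\eqref{eq:echo}, and so has $r_z=R$ at age $2R+2$ by~\eqref{eq:center}.
Since $z\in I_i(t)$ by Theorem~\ref{thm:ecc}, Lemma~\ref{lem:age} gives
$r_i(t)\le R$, a contradiction.
\end{proof}

\subsection{Convergence Bounds}

It remains to show that the tests succeed in time. Some node wakes in round
$0$, so $w_v\le D$ for all $v$ by~\eqref{eq:wake}. By
Lemma~\ref{lem:flood}(b), for every node $i$ and all $t\ge D+\ecc(i)$,
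\begin{equation}\label{eq:count}
I_i(t)=V \qquad\text{and hence}\qquad c_i(t)\ge t-D-\ecc(i).
\end{equation}

\begin{proposition}[eccentricity and diameter bounds]
We have $c_i(t)\ge2$ for all $t\ge D+\ecc(i)+2$. We have both $c_i(t)\ge2$ and
$c_i(t)>d_i(t)$ for all $t\ge2D+\ecc(i)+1$.
\end{proposition}
\begin{proof}
By~\eqref{eq:count}, $c_i(t)\ge2$ in the first range and $c_i(t)\ge D+1$ in
the second. Recall that $D\ge1$ and $d_i(t)\le D$.
\end{proof}

\begin{proposition}[radius bound]
We have $c_i(t)\ge2r_i(t)$ for all $t\ge D+\ecc(i)+2R$.
\end{proposition}
\begin{proof}
By~\eqref{eq:count}, $c_i(t)\ge2R$, so it suffices to show $r_i(t)\le R$. A
center $z$ nearest to $i$ has $\dist(z,i)<\ecc(i)$, since either $z=i$ or
$\dist(z,i)\le R<\ecc(i)$. By~\eqref{eq:count} and~\eqref{eq:center},
$r_z(D+R+2)=R$. As $R\ge1$,
\[
D+R+2+\dist(z,i)\le D+R+1+\ecc(i)\le t,
\]
and Lemma~\ref{lem:flood}(a) applies.
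\end{proof}

\begin{corollary}
Every node has detected its eccentricity by round $2D+2$, the diameter by round
$3D+1$, and the radius by round $2D+2R$.
\end{corollary}

\subsection{Termination and Storage}

Two further remarks of~\cite{ABC} also follow. First, if the diameter and
radius tests both succeed at $i$ after round $t$, then $K_i(t)=(V,D,R)$. This
value never changes, so $i$ sends nothing after round $t+1$. It can halt then
without affecting any other node.

Second, a neighbor $u$ sends the id $v$ to $i$ only in round
$w_v+\dist(v,u)+1$. This is at most two rounds after $v$ enters $I_i$. To
recognize repeated ids, it is thus enough to store those accepted in the two
preceding rounds.

\section{Related Work}
\label{sec:related}

The algorithm, the criteria and the bounds are all due to Almeida, Baquero and
Cunha~\cite{ABC}, and theirs is the only earlier proof that we know. It uses
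four lemmas and a separate timing argument for each criterion. For the
eccentricity, it takes an edge leaving the set of nodes visible from $i$ and
distinguishes three cases by the distances of its ends to $i$. For the
diameter, it obtains two nodes at a prescribed distance by citing~\cite{BH},
orders them by distance to $i$, and times a \textsc{bfs} tuple followed by a
\textsc{diam} tuple. For the radius, it times the arrival of all ids at a
center and the return of a \textsc{rad} tuple. Lemma~\ref{lem:age} replaces
these three arguments, and is what this paper contributes. We keep from
\cite{ABC} the description of when ids arrive (Lemma~\ref{lem:flood}(b)) and
the use of a pair of nodes and of a center as witnesses. Our derivation of the
bounds from the criteria is essentially theirs.

The counter $c_i$ is credited in~\cite{ABC} to the approach of
Peleg~\cite{Peleg}. An earlier diameter algorithm by Szymanski, Shi and
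Prywes~\cite{SSP} assumes that all nodes start together, in which case age and
round number coincide. Lemma~\ref{lem:age} shows that $c_i$ can stand in for
the round number when they do not. Local counters are used in a similar spirit,
to reason about the start times of remote nodes, by Charron-Bost and
Moran~\cite{CM} for the firing squad problem in dynamic networks. Concluding
from closure under adjacency that a flood is complete is a standard device.

Other algorithms for the same three quantities include that of Oliva, Setola
and Hadjicostis~\cite{OSH}, which also covers directed networks, and the
estimators of Garin, Varagnolo and Johansson~\cite{GVJ} for anonymous networks.

\section{Conclusions}
\label{sec:conclusions}

We have reproved the convergence criteria and round bounds of~\cite{ABC}, for
the same algorithm and model, using no outside result. The simplification comes
from measuring time at each node from its own activation. The three criteria
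then become a single lemma, applied at ages $2$, $\min(c_i,D)$ and $2R+2$.

\end{document}
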